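\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Stab}{\mathrm{Stab}}
\allowdisplaybreaks

\title{The Computability Boundary of Secure Groupcast\\ with Discrete Memoryless Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure groupcast, a transmitter knows the correlated keys of $K$ receivers. It broadcasts a message that $N$ qualified receivers must decode and that must stay hidden from each of the other $E=K-N$ receivers. For discrete memoryless keys, Sun found the capacity when $N=1$ or $E=1$, and the minimum broadcast bandwidth at capacity when $N=1$.

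We prove that these are exactly the cases in which the two quantities can be computed, when the input is an arbitrary rational key distribution on finite alphabets of unrestricted size. With two qualified receivers and two eavesdroppers, no algorithm finds the capacity to within any fixed number of bits, and no algorithm lists converse bounds that always converge to it. The same holds for the minimum bandwidth with two qualified receivers and one eavesdropper, although the capacity there is a conditional entropy. The proofs reduce from the uncomputability of sofic values, due to Bowen, Chapman, Lubotzky and Vidick. In contrast, for combinatorial keys and one eavesdropper, the minimum bandwidth is given by a linear program for every $N$ and every rate up to capacity.
\end{abstract}

\section{Introduction}

Shannon's one-time pad \cite{Shannon} spends one key bit and one broadcast bit on each message bit, and neither cost can be lowered. Sun \cite{Sun} asked what these two costs become for a group. Each of $K$ receivers holds a key, the keys are correlated, and the transmitter knows all of them. One public broadcast must deliver a message to $N$ receivers and reveal nothing to any one of the remaining $E=K-N$. There are two questions.
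\begin{itemize}
\item What is the capacity $C$, the largest number of message bits per key block?
\item What is $\beta^*(C)$, the least number of broadcast bits per key block needed to reach it?
\end{itemize}

For general memoryless keys, Sun showed that $C$ is a minimum of conditional entropies when $N=1$ or $E=1$, and that $\beta^*(C)=C$ when $N=1$. The smallest remaining case for the capacity is $N=E=2$. It is solved in \cite{Sun} for combinatorial keys, that is, independent strings each held by a subset of the receivers. The smallest remaining case for the bandwidth is $N=2$, $E=1$. The bandwidth with one eavesdropper is posed as an open problem twice in \cite{Sun}: for combinatorial keys in Remark 1, and for memoryless keys in Remark 3.

A later paper \cite{SunExtra} shows that in both smallest cases the answer is not a function of the joint entropies of the keys. A formula would therefore need auxiliary random variables. We show that no formula that can be evaluated by an algorithm exists, with or without auxiliary variables.

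\subsection*{Main Results and Techniques}

In the first two results the number of receivers is fixed. The input is a rational key distribution on finite alphabets of any size.
\begin{itemize}
\item $N\ge2$, $E\ge2$: The capacity cannot be computed, even to within a constant. No effective list of converse bounds is tight for all key distributions (Theorem \ref{thm:cap}).
\item $N\ge2$, $E\ge1$: The same holds for $\beta^*(C)$ (Theorem \ref{thm:bw}). Together with Sun's formulas, these two theorems classify every pair $(N,E)$ for both questions (Corollary \ref{cor}).
\item Combinatorial keys, $E=1$: The whole tradeoff between rate and bandwidth is a covering linear program (Theorem \ref{thm:lp}). This has a short proof and answers Remark 1 of \cite{Sun}.
\end{itemize}

The difficulty is that four receivers supply only four constraints, while an undecidable problem needs an unbounded number. We start from combinatorial keys and let a random \emph{state} decide which strings one receiver holds. The state also masks part of the key material, so the transmitter cannot afford to reveal it. One alignment of the keys must then work for exponentially many states. A counting argument turns this into an inequality between two Hamming distances, and Fourier analysis shows that the alignment essentially permutes the key blocks. We design the keys so that these permutations must form a finite action of a free group with prescribed local statistics. No algorithm can optimize over such statistics \cite{BCLV,BCV}.

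\medskip
\noindent{\it Notation: $[1:k]=\{1,\dots,k\}$, and logarithms are to base $2$. A lower-case letter denotes a source variable in one key block. The matching capital denotes its i.i.d.\ extension to $L$ blocks, so that $Y=(Y(1),\dots,Y(L))$ extends $y$. Operations on extensions act block by block, and sign vectors are multiplied coordinate by coordinate.}

\section{Problem Statement}

We use the model of \cite{Sun}. The keys $z_1,\dots,z_K$ have finite alphabets. Receiver $k$ knows $Z_k$, and the transmitter knows $Z_1,\dots,Z_K$. The message $W$ is uniform and independent of the keys. The transmitter, which may randomize, broadcasts a signal $X$ from a finite set $\mathcal X$. Each qualified receiver decodes with vanishing error probability, and we have
\begin{align}
\text{[Correctness]}\quad & H(W|X,Z_q)=o(L), && q\in[1:N],\\
\text{[Security]}\quad & I(W;X,Z_e)=o(L), && e\in[N+1:K].
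\end{align}
A pair $(R,\beta)$ is achievable if some sequence of such schemes has $H(W)\ge RL-o(L)$ and $\log|\mathcal X|\le\beta L+o(L)$. Requiring $H(W)\ge RL$ would make no difference, since $o(L)$ message bits can be sent in the clear. The capacity $C$ is the supremum of achievable $R$, and $\beta^*(R)$ is the infimum of the $\beta$ achievable with $R$. By \cite[Theorems 1 and 9]{Sun},
\begin{equation}\label{eq:ce}
C\le\min_{q\le N<e}H(z_q|z_e),
\end{equation}
with equality if $N=1$ or $E=1$, and $\beta^*(C)=C$ if $N=1$.

A \emph{rational source} is a joint distribution of the keys with rational probabilities, given as a finite table. Algorithms have no limit on their running time.

\subsection{Combinatorial Keys}
The keys are \emph{combinatorial} if $z_k=(s_\cU:k\in\cU)$. Here $\cU$ ranges over the nonempty subsets of $[1:K]$, and the $s_\cU$ are independent uniform vectors over one finite field.

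\section{Main Results}

\subsection{Capacity: Secure Groupcast to $N=2$ of $K=4$ Receivers}

\begin{theorem}\label{thm:cap}{\normalfont[Capacity]}
Fix $N\ge2$ and $E\ge2$. No algorithm, given an arbitrary rational source, lists rational upper bounds on $C$ whose infimum is $C$. Moreover, for no constant $G$ is there an algorithm that outputs $C$ to within $G$ bits for every rational source.
\end{theorem}

The proof is in Section \ref{sec:main}. We now describe the keys it uses.

A \emph{selector system} consists of a finite set $\cT$ of labels, positive integers $d\le m$ and $J$, and functions
\[
f_{t,j},\,g_{t,j}:\{\pm1\}^m\to\{\pm1\},\qquad t\in\cT,\ j\in[1:J].
\]
Each of these \emph{selectors} is a product of coordinates, possibly the empty product. Given a rational distribution $\nu$ on $\cT$ and an integer $n\ge1$, take the following independent variables.
\begin{itemize}
\item A label $t$ with distribution $\nu$.
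\item A uniform state $s\in\{\pm1\}^m$. Its first $d$ coordinates form the vector $y$ of \emph{protected bits}.
\item Two tables $a=(a_{j,\sigma})$ and $b=(b_{j,\sigma})$, indexed by $j\in[1:J]$ and $\sigma\in\{\pm1\}$, with independent uniform entries in $\mathbb F_2^n$.
\end{itemize}
The state selects one entry from each row of each table:
\[
a[s]=\big(a_{j,f_{t,j}(s)}\big)_{j\in[1:J]},\qquad b[s]=\big(b_{j,g_{t,j}(s)}\big)_{j\in[1:J]}.
\]

\noindent\textbf{Source I.} Take further independent uniform $v\in\{\pm1\}^d$ and $u=(u_j)\in(\mathbb F_2^n)^J$. Let $N=2$ and
\begin{equation}\label{eq:I}
z_1=(t,v,u,a),\quad z_2=(t,v,u,b),\quad z_3=(t,vy,u),\quad z_4=(t,s,a[s],b[s]).
\end{equation}
All four conditional entropies in (\ref{eq:ce}) equal
\[
\Delta=d+2Jn.
\]

If $s$ were public, these would be combinatorial keys for each value of $(t,s)$, and \cite[Theorem 5]{Sun} gives the capacity of such keys. Here is the intuition for what changes when $s$ is hidden. Receiver 3 knows $u$, so rate $\Delta$ requires the broadcast to tie all of $a$ to all of $b$. Receiver 4 would gain from this, unless the entries it holds in $a$ are tied to the entries it holds in $b$. The transmitter knows which entries these are. But it must arrange the tie without revealing $y$, since otherwise Receiver 3 learns $v$.

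\begin{example}\label{ex}
Let $d=1$, $m=2$, $J=2$, and take two equally likely labels with selectors
\[
f_{1,\cdot}=(s_1,1),\quad g_{1,\cdot}=(s_2,s_2),\qquad f_{2,\cdot}=(s_1,s_1),\quad g_{2,\cdot}=(s_2,1).
\]
Pair a block of label 1 and protected bit $y$ with a block of label 2 and protected bit $y'$. For each block, announce the product of its bit $s_2$ with the protected bit of the other block. This says nothing about $(y,y')$. Up to public signs, the four $f$-selectors now equal $y,1,y',y'$, and the four $g$-selectors equal $y',y',y,1$. Match equal selectors, and broadcast the sums of the matched rows of $a$ and $b$, reversing a row where the signs require it. Every entry that Receiver 4 holds is then added to another entry that it holds. Lemma \ref{lem:ach} below gives $C=\Delta=1+4n$.
\end{example}

In this example it is enough to link blocks in pairs. In the proof, the blocks must be linked into a finite graph whose existence cannot be decided.

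\subsection{Bandwidth: Secure Multicast to $N=2$ of $K=3$ Receivers}

\begin{theorem}\label{thm:bw}{\normalfont[Broadcast Bandwidth]}
Fix $N\ge2$ and $E\ge1$. No algorithm, given an arbitrary rational source, lists rational lower bounds on $\beta^*(C)$ whose supremum is $\beta^*(C)$. Moreover, for no constant $G$ is there an algorithm that outputs $\beta^*(C)$ to within $G$ bits for every rational source.
\end{theorem}

The proof, also in Section \ref{sec:main}, uses the same $t,s,a,b$ in a different source.

\medskip
\noindent\textbf{Source II.} Put $\tau=2Jn+m+1$, and let $h$ be the least power of two with $h\ge7\tau n$. Regard $b$, and $a[s]$ padded with zeros, as elements of the field $\mathbb F$ of order $2^{2Jn}$. Take independent uniform variables
\[
\lambda,\,p_1,\,p_2\in\mathbb F^h,\qquad v\in[1:h],\qquad \gamma=(\gamma_1,\dots,\gamma_h)\in(\{\pm1\}^d)^h.
\]
The protected bits are now generated as $y=\gamma_v$. The other bits of $s$, and $t,a,b$, are independent of these new variables. Let $N=2$, $\lambda_1=\lambda+b\,p_1$, $\lambda_2=\lambda+a[s]\,p_2$, and
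\begin{equation}\label{eq:II}
z_1=(t,v,a,p_1,\lambda_1),\quad z_2=(t,v,s,b[s],p_2,\lambda_2),\quad z_3=(t,\gamma,a,b,p_1,p_2).
\end{equation}
Since $E=1$, the capacity is the integer $C=H(z_1|z_3)=\log h+2Jnh$.

The intuition is as follows. To share the pad $\lambda$, Receiver 1 must learn $b$ and Receiver 2 must learn $a[s]$. A broadcast that is short enough must use the same tie between $a$ and $b$ for both tasks. Revealing $y=\gamma_v$ would either leak information about $v$ or require sending much of the long list $\gamma$.

\begin{corollary}\label{cor}
Fix $N,E\ge1$. On rational sources, $C$ can be computed to any requested precision if and only if $N=1$ or $E=1$. The bandwidth $\beta^*(C)$ can be so computed if and only if $N=1$.
\end{corollary}

\begin{remark}
Suppose an expression is built from rational combinations of entropies by maxima and minima, over finite sets and over test channels. If the auxiliary alphabets and the number of source letters have computable bounds, a grid search approximates the expression. So no single-letter or finite-letter formula of this kind gives $C$ or $\beta^*(C)$ outside the cases solved in \cite{Sun}.
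\end{remark}

\begin{remark}
The alphabets in our reductions grow. We do not claim that one fixed source has an uncomputable capacity. Theorems \ref{thm:cap} and \ref{thm:bw} also make no claim about the subclasses of linear or combinatorial keys.
\end{remark}

\subsection{Bandwidth: Secure Multicast with Combinatorial Keys}

\begin{theorem}\label{thm:lp}{\normalfont[Combinatorial Secure Multicast]}
For combinatorial keys with $N=K-1$ and $0\le R\le C$,
\[
\beta^*(R)=\min\Big\{\sum_\cU\ell_\cU\ :\ 0\le\ell_\cU\le H(s_\cU),\ \ \sum_{\cU\ni q}\ell_\cU\ge R\ \text{ for all }q\in[1:N]\Big\},
\]
where $\cU$ ranges over the nonempty subsets of $[1:N]$.
\end{theorem}

The proof is in Section \ref{sec:lp}. The value at $R=C$ was known for $K\le4$ and for equal $H(z_q|z_K)$ \cite[Theorem 4]{Sun}.

\section{Related Work}

\subsubsection*{Secure Groupcast and Key Agreement}
The closest work is \cite{Sun,SunExtra}. Tying together key symbols that an eavesdropper already knows is a form of the alignment used in both papers. Secrecy for several receivers against several eavesdroppers is also the subject of the compound wiretap channel \cite{Liang}. The two demands inside Source II form an instance of computation broadcast \cite{SunJafar}.

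Key generation with an omniscient helper and limited communication is studied in \cite{Liu}, for an eavesdropper without a key of its own. Limited discussion for hypergraphical sources is studied in \cite{Mukherjee,Chan}. The scheme in Theorem \ref{thm:lp} is that of \cite{Sun} applied to shortened keys, and shortening keys also appears in \cite{Mukherjee}. What we add there is the matching converse for all $K$ and $R$.

\subsubsection*{Undecidability in Information Theory}
Network coding \cite{Li} and the validity of linear information inequalities \cite{Chen} are undecidable. Those results concern exact questions. Capacities that no algorithm can approximate are known for channels with memory \cite{Elkouss} and for Gaussian networks with many nodes \cite{Wydaeghe}. The latter paper starts from $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}, obtains a single network with uncomputable capacity, and reviews recent results of this type for discrete relay and interference channels. So the general plan of forcing a code to contain a strategy for an uncomputable test is not new. Those networks have several encoders. Secure groupcast has one encoder that knows everything and a noiseless channel, and our theorems use the least possible numbers of receivers.

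\subsubsection*{Subgroup Tests and Dictatorship Tests}
Our source of uncomputability is the theorem behind the refutation of the Aldous--Lyons conjecture \cite{BCLV,BCV}, which builds on \cite{MIP}. We also borrow folding and the use of noise stability to detect single coordinates from dictatorship testing; see \cite{ODonnell}.

\section{Proofs}

We use three known results. A \emph{subgroup test} consists of a finite set $\cG$ of generators and a rational distribution on finitely many challenges. A challenge is a finite set of words in the free group on $\cG$, with a rule that accepts or rejects each subset of these words. Let the free group act on a finite set $\Omega$. Draw a challenge and a uniform $\omega\in\Omega$. The \emph{value} of the action is the probability that the set of challenge words fixing $\omega$ is accepted. The \emph{sofic value} $\val$ is the supremum of the values of all finite actions.

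\begin{fact}[\cite{BCLV,BCV}]\label{f:sofic}
No algorithm, given a subgroup test and a rational $\vartheta>0$, outputs $\val$ to within $\vartheta$.
\end{fact}

\begin{fact}[\cite{FKN}; see {\cite[Section 2.5]{ODonnell}}]\label{f:fkn}
There is an absolute constant $c_0$ such that every $\varphi:\{\pm1\}^k\to\{\pm1\}$ differs from some signed coordinate $\pm\xi_i$ on at most a fraction $c_0\sum_{|I|\ne1}\widehat\varphi(I)^2$ of the inputs. Here $\widehat\varphi(I)$ are the Fourier coefficients.
\end{fact}

\begin{fact}[\cite{Marton}]\label{f:marton}
Every random $Y\in\{\pm1\}^k$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{k(k-H(Y))}$.
\end{fact}

\subsection{Proof of Theorems \ref{thm:cap} and \ref{thm:bw}: The Reduction}\label{sec:main}

Define the \emph{loss} of Source I as $\Delta-C$, and the loss of Source II as $\beta^*(C)-(C+2Jn+m)$. We state three lemmas, deduce the theorems, and then prove the lemmas.

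The first definition generalizes the pairing in Example \ref{ex}. For a family of blocks with labels $t_\omega$ and states $s=(s_\omega)$, and for $i=(\omega,j)$, write $f_i(s)=f_{t_\omega,j}(s_\omega)$ and $g_i(s)=g_{t_\omega,j}(s_\omega)$.

\begin{definition}
A \emph{pattern} consists of a finite set $\Omega$, labels $(t_\omega)_{\omega\in\Omega}$, a permutation $\pi$ of $\Omega\times[1:J]$, and a map $s^*$. This map extends each family $y=(y_\omega)$ of protected bits to a family of states, in such a way that
\[
f_i(s^*(y))=g_{\pi(i)}(s^*(y))\qquad\text{for all $i$ and $y$.}
\]
The \emph{type} of the pattern is the empirical distribution of its labels.
\end{definition}

\begin{lemma}\label{lem:ach}{\normalfont[Achievability]}
Suppose that $\nu\ge(1-\delta)\nu^*$ pointwise, where $0\le\delta<1$ and $\nu^*$ is the type of a pattern. Then both sources have loss at most $\delta\Delta$.
\end{lemma}

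Given labels $T$ and two state sequences $S,S'$, let $D_f(S,S')$ count the $i\in[1:L]\times[1:J]$ with $f_i(S)\ne f_i(S')$. Define $D_g$ in the same way.

\begin{definition}
The distribution $\nu$ is \emph{$\epsilon$-feasible} if, for arbitrarily large $L$, there is a finite random variable $\Xi$ that is jointly distributed with $(T,S)$, determines $T$, and satisfies
\begin{align}
H(Y|\Xi)&\ge(d-\epsilon)L,\label{eq:F1}\\
\Ex\big[D_f(S,S')-D_g(S,S')\big]&\le\epsilon L.\label{eq:F2}
\end{align}
Here (\ref{eq:F2}) must hold for every joint distribution of $(\Xi,S,S')$ in which $(\Xi,S')$ has the law of $(\Xi,S)$.
\end{definition}

\begin{lemma}\label{lem:conv}{\normalfont[Converse]}
If either source has loss less than $1/n$, then $\nu$ is $\frac{5m+12}{n}$-feasible.
\end{lemma}

\begin{lemma}\label{lem:test}{\normalfont[Encoding a Test]}
From a subgroup test one can compute a selector system, a rational function $\acc:\cT\to[0,1]$, and an integer $c_1$ with the following properties. Write $\acc(\nu)=\sum_t\nu(t)\acc(t)$.
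\begin{enumerate}
\item[(a)] For every finite action there is a pattern whose type $\nu^*$ has $\acc(\nu^*)$ equal to the value of the action.
\item[(b)] If $\nu$ is $\epsilon$-feasible and $0<\epsilon\le1$, then $\acc(\nu)\le\val+c_1\sqrt\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:cap} and \ref{thm:bw}]
Duplicating a qualified receiver or an eavesdropper changes neither $C$ nor $\beta^*(C)$. So it suffices to treat $(N,E)=(2,2)$ and $(2,1)$, respectively. Suppose that a listing algorithm as in either theorem exists. For the corresponding source, we can then list lower bounds on the loss whose supremum is the loss.

Take a subgroup test and apply Lemma \ref{lem:test}. For rational numbers $\vartheta\in(0,1)$ and $\kappa$, run the following procedure. Choose $n\ge5m+12$ with $c_1\sqrt{(5m+12)/n}\le\vartheta$, and put $\delta=\min(\vartheta,1/(2n\Delta))$. Let the \emph{grid} be the finite set of distributions on $\cT$ whose entries are multiples of $1/\lceil|\cT|/\delta\rceil$. List lower bounds on the loss for every grid point $\nu$ with $\acc(\nu)>\kappa$. Once each of these lists contains a number above $1/(2n)$, print $\kappa+\vartheta$.

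Every printed number is at least $\val$. Indeed, take a finite action and its type $\nu^*$. Rounding the entries of $(1-\delta)\nu^*$ up to the grid spacing leaves their sum at most $1$, so some grid point has $\nu\ge(1-\delta)\nu^*$. By Lemma \ref{lem:ach} its loss is at most $1/(2n)$. If the procedure prints, then $\acc(\nu)\le\kappa$, and hence $\acc(\nu^*)\le\kappa+\vartheta$.

The procedure does print when $\kappa\ge\val+\vartheta$. In that case, by Lemmas \ref{lem:conv} and \ref{lem:test}(b), every $\nu$ with $\acc(\nu)>\kappa$ has loss at least $1/n$.

Running the procedure for all $(\vartheta,\kappa)$ in parallel therefore lists upper bounds with infimum $\val$. Enumerating finite actions lists lower bounds with supremum $\val$. Together they approximate $\val$ to any precision, contradicting Fact \ref{f:sofic}.

Finally, regarding $k$ key blocks as one block multiplies $C$ and $\beta^*(C)$ by $k$. An algorithm with error $G$ would thus give estimates with error $G/k$ for every $k$, and hence a listing algorithm.
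\end{proof}

\subsection{Proof of Lemma \ref{lem:ach}: Achievability}

Every receiver knows the labels. With probability tending to one, a fixed rule can form $(1-\delta)L/|\Omega|-o(L)$ disjoint groups of blocks, each labelled like the pattern. If this fails, the transmitter sends a constant, which causes an error but no leakage. From now on we condition on labels for which it succeeds.

Consider one group, identify it with $\Omega$, and index its table rows by $i=(\omega,j)$. The transmitter sends
\[
X_0=s\cdot s^*(y),\qquad X_{i,\sigma}=a_{i,\sigma}+b_{\pi(i),\,\chi_i\sigma}\quad\text{for all }i,\sigma,
\]
where $\chi_i=f_i(X_0)g_{\pi(i)}(X_0)$. This takes at most $m+2Jn$ bits per block. The protected coordinates of $X_0$ equal $1$, and the others are uniform given $y$. Hence $y$, $X_0$, $a$ and the family $(X_{i,\sigma})$ are mutually independent. Since selectors are products of coordinates, $g_{\pi(i)}(s)=\chi_if_i(s)$. Therefore
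\begin{equation}\label{eq:align}
X_{i,f_i(s)}=a[s]_i+b[s]_{\pi(i)}.
\end{equation}

\emph{Source I.} Receiver 2 recovers $a$. Both qualified receivers form the pad $\big(v,(a_{i,\sigma}+u_i)_{i,\sigma}\big)$, which has $\Delta$ bits per block. Receiver 3 sees $vy$, $u$, $X_0$ and the sums $X_{i,\sigma}$. These are jointly independent of $(v,a)$, so the pad is uniform given its view.

By (\ref{eq:align}), the view of Receiver 4 is a function of $s$, $a[s]$ and the sums. Given these, the triple formed by $v$, $u$ and the unselected entries of $a$ is uniform, and it is in bijection with the pad. Using the pads of all groups to encrypt $W$ gives rate $(1-\delta)\Delta$ with no leakage.

\emph{Source II.} In blocks outside the groups, also send $a$ and $b$, at a cost of $4Jn$ bits. In every block Receiver 1 now learns $b$, and Receiver 2 learns $a[s]$, by (\ref{eq:align}) inside the groups. Both obtain the pad $(v,\lambda)$, which has $C$ bits per block. The pads are independent of $Z_3$ and all the $X_0$ jointly, and these determine everything sent so far. Encrypting $W$ with the pads gives rate $C$, no leakage, and bandwidth at most
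\[
C+(1-\delta)(2Jn+m)+4Jn\delta\le C+2Jn+m+\delta\Delta.\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:conv}: Converse}

For a qualified receiver $q$ and any random variable $\Theta$,
\begin{align}
I(Z_q;X|\Theta)+H(Z_q|X,W,\Theta)&=H(Z_q|\Theta)-I(Z_q;W|X,\Theta)\notag\\
&\le H(Z_q|\Theta)-H(W)+I(W;X,\Theta)+o(L).\label{eq:slack}
\end{align}
For both sources, (\ref{eq:F2}) will come from the following count. If $A[S]$ can be read from $B[S]$, then two states cannot expose more entries of $A$ than of $B$.

\begin{lemma}\label{lem:count}
Suppose that $\Theta$ determines $T$, that $I(A;\Theta)\le cL$, and that $H(A[S]\,|\,\Theta,S,B[S])\le cL$. Then $\Xi=(\Theta,A,B)$ satisfies (\ref{eq:F2}) with $\epsilon=(3c+2m)/n$.
\end{lemma}

\begin{proof}
Together, $S$ and $S'$ select $JL+D_f$ of the $2JL$ entries of $A$, and $JL+D_g$ entries of $B$. We have $H(A|\Theta,S,S')\ge(2Jn-c-2m)L$. The unselected entries account for at most $n(JL-\Ex D_f)$ of this entropy, so
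\[
H(A[S],A[S']\,|\,\Theta,S,S')\ge n(JL+\Ex D_f)-(c+2m)L.
\]
The hypothesis on $A[S]$ also holds for $S'$, because $(\Xi,S')$ has the law of $(\Xi,S)$. So the left side is at most
\[
H(B[S],B[S']\,|\,\Theta,S,S')+2cL\le n(JL+\Ex D_g)+2cL.\qedhere
\]
\end{proof}

\subsubsection{Source I}

Put $\epsilon=1/n$ and take schemes of a fixed rate above $\Delta-\epsilon$. Apply (\ref{eq:slack}) with conditioning on $Z_3$, on $Z_4$, and on $(T,U)$, which is part of $Z_3$. In each case the conditional entropy of $Z_q$ is $\Delta L$. For large $L$, $q\in\{1,2\}$ and $e\in\{3,4\}$, we get
\begin{equation}\label{eq:tight}
I(Z_q;X|Z_e)\le\epsilon L,\qquad H(Z_q|X,W,T,U)\le\epsilon L.
\end{equation}
Let $\Theta=(X,T,V,U)$ and $\Xi=(\Theta,A,B)$. Each qualified receiver decodes $W$, so the second bound gives
\begin{equation}\label{eq:tie}
H(B|\Theta,A)\le2\epsilon L,\qquad H(A|\Theta,B)\le2\epsilon L.
\end{equation}
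Since $A$ is independent of $(V,Z_3)$,
\[
I(A;\Theta)\le I(A;X|V,Z_3)\le\epsilon L.
\]
In the source, $B$ and $A[S]$ are independent given $(T,V,U,S,B[S])$. Hence
\[
I(B;A[S]\,|\,\Theta,S,B[S])\le I(B;X,A[S]\,|\,T,V,U,S,B[S])=I(B;X|V,U,Z_4)\le\epsilon L.
\]
With (\ref{eq:tie}), this gives $H(A[S]\,|\,\Theta,S,B[S])\le3\epsilon L$. Lemma \ref{lem:count} with $c=3$ proves (\ref{eq:F2}) with parameter $(2m+9)/n$.

For (\ref{eq:F1}), let $\Theta_0=(X,T,U,A)$. The variable $V$ is independent of $(A,Z_3)$, and it is also independent of $(U,A,Z_4)$. By (\ref{eq:tight}),
\begin{align*}
H(Y|\Theta_0)&\ge H(Y|\Theta_0,VY)=H(V|X,A,Z_3)\ge(d-\epsilon)L,\\
I(Y;V|\Theta_0)&\le I(V;X,U,A,Z_4)=I(V;X|U,A,Z_4)\le\epsilon L.
\end{align*}
Thus $H(Y|\Theta,A)\ge(d-2\epsilon)L$, and (\ref{eq:tie}) gives $H(Y|\Xi)\ge(d-4/n)L$. This proves the lemma for Source I.

\subsubsection{Source II}

Now $\beta^*(C)<C+\tau$. Take schemes of rate $C$ and a fixed bandwidth below $C+\tau$. Write
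\[
Q=(X,W),\qquad\Theta=(Q,T,P_1,P_2),\qquad\Xi=(\Theta,A,B).
\]
All bounds below are for large $L$.

\emph{Step 1: consequences of the rate and the bandwidth.} We have $I(Q;Z_1,Z_3)=I(X;Z_1,Z_3|W)\le H(X)$ and $I(Q;Z_1|Z_3)\ge I(W;Z_1|X,Z_3)\ge CL-o(L)$. Subtracting,
\begin{equation}\label{eq:budget}
I(Q;Z_3)\le\tau L.
\end{equation}
Apply (\ref{eq:slack}) for $q=1$, conditioning first on $Z_3$ and then on its part $(T,A,P_1)$. Apply it for $q=2$, conditioning on $(T,S,B[S],P_2)$. This last variable is a function of $(Z_3,S)$, so its leakage term is at most $mL+o(L)$. In all three cases the conditional entropy of $Z_q$ is at most $CL$. Hence
\begin{align}
I(Z_1;X|Z_3)&=o(L),\label{eq:a}\\
H(\Lambda_1|Q,T,A,P_1)&=o(L),\label{eq:b}\\
H(\Lambda_2|Q,T,S,B[S],P_2)&\le mL+o(L).\label{eq:c}
\end{align}
We can recover $\Lambda$ from $(\Lambda_1,B,P_1)$ or from $(\Lambda_2,A[S],P_2)$. Adding $H(A,B)$ to (\ref{eq:b}), and $H(S,A[S],B[S])$ to (\ref{eq:c}), gives
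\begin{equation}\label{eq:list}
H(\Lambda|Q,T,P_q)\le2\tau L,\qquad q=1,2.
\end{equation}

\emph{Step 2: the receivers nearly decode $F_1=B$ and $F_2=A[S]$.} Fix $q$ and recall that $\Lambda_q=\Lambda+F_qP_q$. Let $(F',\Lambda')$ be a conditionally independent copy of $(F_q,\Lambda)$ given $(\Theta,\Lambda_q)$. Then
\[
(F_q-F')P_q=\Lambda'-\Lambda.
\]
So $(F_q,F',\Lambda,\Lambda')$ determines $P_q$ in every block where $F_q$ and $F'$ differ. Let $D$ be the expected number of these blocks. By (\ref{eq:budget}), (\ref{eq:list}) and $H(F_q,F')\le2\tau L$,
\[
2JnhL-\tau L\le H(P_q|Q,T,P_{3-q})\le6\tau L+2Jnh(L-D).
\]
Thus $2JnD\le7\tau L/h\le L$. Describing the differing blocks and their contents shows that
\[
H(F_q|\Theta,\Lambda_q)=H(F_q|\Theta,\Lambda_q,F')\le L+2JnD\le2L.
\]
With (\ref{eq:b}) and (\ref{eq:c}), this gives $H(B|\Theta,A)\le3L$ and $H(A[S]\,|\,\Theta,S,B[S])\le(m+3)L$. Using (\ref{eq:budget}) again,
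\[
\tau L\ge I(A,B;\Theta)\ge I(A;\Theta)+(2Jn-3)L,
\]
so $I(A;\Theta)\le(m+4)L$. Lemma \ref{lem:count} with $c=m+4$ proves (\ref{eq:F2}) with parameter $(5m+12)/n$.

\emph{Step 3: the protected bits stay hidden.} This is a version of the standard one-way communication bound for the index function. Let $\Xi_0=(X,T,P_1,P_2,A,B,\Lambda_1)$. The pair $(\Xi_0,V)$ determines $(X,Z_1)$, so correctness gives
\[
H(Y|\Xi)\ge H(Y|\Xi_0,V)-o(L).
\]
By (\ref{eq:budget}), (\ref{eq:b}) and (\ref{eq:a}),
\begin{align}
I(\Gamma;\Xi_0)&\le I(\Gamma;\Xi)+H(\Lambda_1|\Xi)\le\tau L+o(L),\label{eq:g1}\\
I(V;\Gamma,\Xi_0)&=I(V;X|Z_3,\Lambda_1)=o(L).\label{eq:g2}
\end{align}
For $l\ge1$ put $\Xi_l=(\Xi_0,\Gamma(1),\dots,\Gamma(l-1))$. Since $Y(l)$ is a function of $(\Gamma(l),V(l))$,
\[
H(Y|\Xi_0,V)\ge\sum_lH(Y(l)|\Xi_l,V)\ge\sum_lH(Y(l)|\Xi_l,V(l))-\sum_lI(\Gamma(l);V|\Xi_l).
\]
The last sum equals $I(\Gamma;V|\Xi_0)$, which is $o(L)$ by (\ref{eq:g2}).

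The $V(l)$ are independent, so (\ref{eq:g2}) also gives $\sum_lI(V(l);\Gamma,\Xi_0)=o(L)$. By Pinsker's inequality, making $V(l)$ independent of $(\Gamma,\Xi_0)$ changes the joint law by $o(1)$ in total variation, on average over $l$. A change of $\epsilon'$ in total variation changes the conditional entropy of a $d$-bit variable by at most $d\epsilon'$ plus the binary entropy of $\epsilon'$. (Couple the two laws and condition on whether the samples agree.) When $V(l)$ is independent, the $l$-th entropy term equals
\[
\frac1h\sum_{i=1}^hH(\Gamma_i(l)|\Xi_l)\ge\frac1hH(\Gamma(l)|\Xi_l).
\]
Summing over $l$ and using (\ref{eq:g1}),
\[
H(Y|\Xi)\ge H(\Gamma|\Xi_0)/h-o(L)\ge(d-\tau/h)L-o(L)\ge(d-1/n)L.
\]
This is (\ref{eq:F1}), and Lemma \ref{lem:conv} is proved. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:test}: Encoding a Subgroup Test}

\subsubsection{The Selectors}

Let $\cB$ be a ball of radius at least one about the identity $1$ of the free group, containing all challenge words. Order $\cB$ with the identity first. For $x\in\cG$ let $\cB_x=\{w\in\cB:wx\in\cB\}$. This set contains $1$.

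A label is a coloring $t:\cB\to[1:|\cB|^2]$. Let $\acc(t)$ be the probability that a random challenge accepts the set of its words $w$ with $t(w)=t(1)$.

The state has \emph{vertex bits} $\zeta_w$ for $w\in\cB$, and \emph{edge bits} $\theta_\alpha,\theta'_\alpha$ for $\alpha\in\cG\times\{\pm1\}$. The protected bits are $\zeta_1$ and the $\theta_\alpha$. Write $\zeta_{t,w}=\zeta_{w'}$, where $w'$ is the first word with $t(w')=t(w)$. Assign distinct powers of two $\rho(x,w,c)$ to the triples of a generator, a word in $\cB$ and a color. For a large integer $M$, fixed below, form the expression
\begin{align}
&M\Big[\,|\cB|\,\zeta_1-\sum_{w\in\cB}\zeta_{t,w}+2|\cB|\sum_\alpha(\theta_\alpha-\theta'_\alpha)\Big]\label{eq:lin}\\
&\quad+\sum_{\alpha=(x,\sigma)}\ \sum_{w\in\cB_x}\sigma\Big[\rho(x,w,t(wx))\,\theta_\alpha\zeta_{t,wx}-\rho(x,w,t(w))\,\theta'_\alpha\zeta_{t,w}\Big].\label{eq:quad}
\end{align}
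Do not combine terms. Enter each monomial with a positive coefficient in the list $f_{t,\cdot}$, and each with a negative coefficient in the list $g_{t,\cdot}$, as many times as the absolute value of the coefficient. The coefficients sum to zero in (\ref{eq:lin}), and also in (\ref{eq:quad}) because $\sigma$ takes both signs. So the two lists have equal length. Pad both with the constant $1$ to a length $J$ that is the same for all labels.

The linear part will force the unprotected bits in use to be copies of protected bits. The quadratic part will force these copies to follow a group action.

\subsubsection{Part (a): An Action Gives a Pattern}

Take an action on $\Omega$. Join two distinct points if they lie in a common set $\cB\omega$. This graph has degree less than $|\cB|^2$, so it has a proper coloring with $|\cB|^2$ colors. Let $t_\omega(w)$ be the color of $w\omega$. Then $t_\omega(w)=t_\omega(w')$ exactly when $w\omega=w'\omega$. In particular, the average of $\acc(t_\omega)$ is the value of the action.

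Define $s^*$ as follows. The bit $\zeta_w$ at $\omega$ copies $\zeta_1$ at $w\omega$. The bit $\theta'_{(x,\sigma)}$ at $\omega$ copies $\theta_{(x,\sigma)}$ at $x^{-1}\omega$. Then $\zeta_{t_\omega,w}$ at $\omega$ also equals $\zeta_1$ at $w\omega$.

Sum (\ref{eq:lin}) and (\ref{eq:quad}) over $\omega$. The linear terms cancel because every word permutes $\Omega$. The first quadratic term at $\omega$ cancels the second one at $x\omega$. So the $f$-selectors and the $g$-selectors form the same multiset of functions of $y$, which gives $\pi$.

\subsubsection{Part (b): Feasibility Gives an Action}

For $r\in[-1,1]^{dL}$, let $(\xi,\xi')$ be a pair of uniform vectors in $\{\pm1\}^{dL}$ whose coordinate pairs are independent, with $\Ex\,\xi_i\xi'_i=r_i$. For a function $\varphi$ with values $\pm1$, put
\[
\Stab_r(\varphi)=\Ex\,\varphi(\xi)\varphi(\xi')=\sum_I\widehat\varphi(I)^2\prod_{i\in I}r_i.
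\]
Given labels $t_1,\dots,t_L$ and a map $\Sigma$ that extends protected bits $\xi$ to a state sequence, define
\[
\Phi(r)=\sum_i\big[\Stab_r(f_i\circ\Sigma)-\Stab_r(g_i\circ\Sigma)\big]=2\,\Ex\,(D_g-D_f)\big(\Sigma(\xi),\Sigma(\xi')\big).
\]

\emph{Step 1: a deterministic map.} Let $\eta=2\epsilon+4J\sqrt{d\epsilon}$. We claim that there are labels whose empirical distribution is within $\eta$ of $\nu$ in $\ell_1$, and a map $\Sigma$, such that
\begin{equation}\label{eq:pos}
\Phi(r)\ge-2\eta L\qquad\text{for all }r.
\end{equation}
For each value of $\Xi$, use Fact \ref{f:marton} to couple $S$ with a uniform $\xi$. By (\ref{eq:F1}) and Jensen's inequality, $Y$ and $\xi$ differ in at most $L\sqrt{d\epsilon}$ places on average. Independently for each point $\xi$ of the cube, draw $\Sigma_0(\xi)$ from the conditional law of $S$ given $(\Xi,\xi)$. Obtain $\Sigma(\xi)$ by overwriting the protected bits of $\Sigma_0(\xi)$ with $\xi$.

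For each realization of $(\Xi,\Sigma_0)$, choose $r$ to minimize $\Phi$, and then draw a fresh pair $(\xi,\xi')$. Each of the two vectors is uniform whatever $r$ is. So $(\Xi,\Sigma_0(\xi))$ and $(\Xi,\Sigma_0(\xi'))$ both have the law of $(\Xi,S)$, and (\ref{eq:F2}) applies to them. Overwriting one bit changes $D_f-D_g$ by at most $2J$. Hence
\[
\Ex\Big[-\frac1{2L}\min_r\Phi(r)\Big]\le\epsilon+4J\sqrt{d\epsilon}.
\]
The quantity in brackets is nonnegative, since $\Phi(1,\dots,1)=0$. For large $L$, the expected $\ell_1$ distance between the empirical distribution of $T$ and $\nu$ is at most $\epsilon$. In some realization the sum of these two quantities is at most $\eta$. This proves the claim.

\medskip
Fix these labels and this map. Below, the constants in $O(\cdot)$ are computable from $\cG$ and $\cB$, and \emph{they do not depend on $M$}.

The coordinates of $\xi$ are the \emph{vertex variables} $\zeta^l$ and the \emph{edge variables} $\theta^l_\alpha$, for $l\in[1:L]$. Give them \emph{quotas} $|\cB|$ and $2|\cB|$, respectively. The \emph{vertex slot} $(l,w)$ has weight $1$, and carries the function of $\xi$ that $\Sigma$ places in the bit $\zeta_{t_l,w}$ of block $l$. The \emph{edge slot} $(l,\alpha)$ has weight $2|\cB|$, and carries the function placed in $\theta'_\alpha$. Write $\varphi_j$ for the function in slot $j$. Then $\Phi=M\Phi_1+\Phi_2$, where $\Phi_2$ comes from (\ref{eq:quad}) and
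\[
\Phi_1(r)=\sum_i\mathrm{quota}_i\,r_i-\sum_j\mathrm{weight}_j\,\Stab_r(\varphi_j).
\]
The total quota equals the total weight. Changing one slot function on a fraction $\epsilon'$ of inputs changes $\Phi_1$ and $\Phi_2$ by $O(\epsilon')$, uniformly in $r$. We will modify the slot functions twice. Each time we use a fixed rule that leaves coordinate functions unchanged. So slots with equal functions keep equal functions, and the slot $(l,1)$ keeps the function $\zeta^l$.

\emph{Step 2: making the slot functions odd.} Let $\epsilon_j=\Pr[\varphi_j(-\xi)=\varphi_j(\xi)]$, and evaluate at $r=(-1,\dots,-1)$. Then $\Stab_r(\varphi_j)=2\epsilon_j-1$, so $\Phi_1\le-2\sum_j\epsilon_j$. The stability of a quadratic term differs from $1$ by at most twice the sum of the $\epsilon_j$ of its slots. The coefficients in (\ref{eq:quad}) sum to zero, so $\Phi_2\le O(\sum_j\epsilon_j)$. If $M$ exceeds this last constant, (\ref{eq:pos}) gives $M\sum_j\epsilon_j\le2\eta L$.

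Replace each $\varphi_j$ by the odd function that agrees with it on the half-cube $\xi_1=1$. This changes $\Phi$ by $O(\eta L)$. From now on, $\Phi_1$ and $\Phi_2$ refer to these odd functions. Then $\Phi_1$ is odd in $r$ and $\Phi_2$ is even in $r$. Using (\ref{eq:pos}) at $r$ and at $-r$,
\begin{equation}\label{eq:par}
\Phi_2(r)\ge M|\Phi_1(r)|-O(\eta L)\qquad\text{for all }r.
\end{equation}
Put $\mu=\max_r|\Phi_1(r)|$.

\emph{Step 3: the slots copy single variables.} Evaluate at $r=(\frac12,\dots,\frac12)$. Odd functions have Fourier weight only on odd levels, so
\[
\mu\ge\sum_j\Big(\tfrac12-\Stab_r(\varphi_j)\Big)\ge\frac38\sum_j\sum_{|I|\ne1}\widehat\varphi_j(I)^2.
\]
Replace each $\varphi_j$ by a nearest signed coordinate, and say that slot $j$ \emph{points to} that variable. By Fact \ref{f:fkn}, this perturbs $\Phi_1$ and $\Phi_2$ by $O(\mu)$. The \emph{load} of a variable is the total weight of the slots pointing to it. The perturbed $\Phi_1$ is $\sum_i(\mathrm{quota}_i-\mathrm{load}_i)r_i$, and therefore
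\[
\sum_i|\mathrm{quota}_i-\mathrm{load}_i|=O(\mu).
\]

Call a variable \emph{balanced} if its load equals its quota. Call a slot \emph{proper} if it points to a balanced variable of its own kind, vertex or edge. Loads are integers and quotas are bounded, so only $O(\mu)$ slots point to unbalanced variables. An edge slot is too heavy for a balanced vertex variable. So all but $O(\mu)$ edge slots are proper, and each proper edge slot is the only slot pointing to its variable. There are as many edge variables as edge slots, so this occupies all but $O(\mu)$ edge variables. Hence only $O(\mu)$ vertex slots point to balanced edge variables. In total, all but $O(\mu)$ slots are proper.

\emph{Step 4: most quadratic terms cancel.} Delete from the perturbed $\Phi_2$ every term that involves an improper slot. What remains is a bilinear form $\Psi(r)$ with integer coefficients. Its rows are indexed by edge variables and its columns by vertex variables, and $|\Psi-\Phi_2|=O(\mu)$ everywhere.

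By (\ref{eq:par}), $\Psi\ge-O(\mu+\eta L)$. Negating the edge coordinates of $r$ negates $\Psi$, so $|\Psi|=O(\mu+\eta L)$. Now use (\ref{eq:par}) where $|\Phi_1|$ is largest:
\[
M\mu\le O(\mu+\eta L).
\]
Fix $M$ to exceed the constant in Step 2 and twice the constant here. Then $\mu=O(\eta L)$, and so $|\Psi|=O(\eta L)$.

Choose the vertex coordinates of $r$ as independent uniform signs, and each edge coordinate as the sign of the resulting row sum. Every nonzero integer row contributes at least $1$ to the expectation of $\Psi$. So only $O(\eta L)$ rows of $\Psi$ are nonzero.

\emph{Step 5: the action.} For $x\in\cG$, call $(l,x)$ \emph{good} if the following hold:
\begin{itemize}
\item a proper edge slot $(l',(x',\sigma'))$ points to $\theta^l_{(x,+1)}$;
\item all slots in blocks $l$ and $l'$ are proper;
\item the row of $\theta^l_{(x,+1)}$ in $\Psi$ is zero.
\end{itemize}
All but $O(\eta L)$ pairs are good. Let $\iota(l,w)$ be the variable to which the slot $(l,w)$ points. For a good pair, the terms in this row are exactly
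\begin{align*}
\rho(x,w,t_l(wx))\quad&\text{in column }\iota(l,wx), && w\in\cB_x,\\
-\sigma'\rho(x',w,t_{l'}(w))\quad&\text{in column }\iota(l',w), && w\in\cB_{x'}.
\end{align*}
They cancel, so $\sigma'=+1$. Each line consists of distinct powers of two. Uniqueness of binary expansions, applied in each column, gives $x'=x$ and
\begin{equation}\label{eq:shift}
t_l(wx)=t_{l'}(w),\qquad\iota(l,wx)=\iota(l',w)\qquad\text{for all }w\in\cB_x.
\end{equation}
For fixed $x$, the map $l\mapsto l'$ is injective on good pairs, since the slot $(l',(x,+1))$ points to only one variable. Extend it to a permutation of $[1:L]$. These permutations define an action of the free group, with $xl=l'$ for good pairs.

For all but $O(\eta L)$ blocks $l$, every pair in $\cB l\times\cG$ is good. Fix such an $l$ and a reduced word $w\in\cB$. Remove the letters of $w$ from the right, one at a time, using (\ref{eq:shift}). For an inverse letter, read (\ref{eq:shift}) from right to left. All intermediate words lie in $\cB$ and all intermediate blocks lie in $\cB l$. We obtain
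\[
t_l(w)=t_{wl}(1),\qquad\iota(l,w)=\iota(wl,1)=\zeta^{wl}.
\]
If $wl=l$, the first identity gives $t_l(w)=t_l(1)$. Conversely, if $t_l(w)=t_l(1)$, the slots $(l,w)$ and $(l,1)$ carry the same function, so the second identity gives $wl=l$. The test therefore accepts at $l$ with probability exactly $\acc(t_l)$. Averaging over $l$,
\[
\val\ge\frac1L\sum_l\acc(t_l)-O(\eta)\ge\acc(\nu)-O(\eta).
\]
Since $\eta\le(2+4J\sqrt d)\sqrt\epsilon$, part (b) follows with a computable $c_1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lp}: Combinatorial Secure Multicast}\label{sec:lp}

For achievability, take a feasible $(\ell_\cU)$. Encode a message of $RL-o(L)$ bits with an MDS code over an extension field of degree $\Theta(\log L)$. Split the codeword into disjoint pieces of $\ell_\cU L-o(L)$ bits, and encrypt piece $\cU$ with part of $S_\cU$. Each qualified receiver decrypts enough symbols to decode. Receiver $K$ holds none of the keys used.

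For the converse, order the nonempty subsets of $[1:N]$, and let $S_{<\cU}$ denote the keys that precede $S_\cU$. Given a scheme of rate $R$, put
\[
\ell_\cU=\tfrac1L\,I(S_\cU;X,W\,|\,Z_K,S_{<\cU})\in[0,H(s_\cU)].
\]
By the chain rule and the independence of $W$ from the keys,
\[
L\sum_\cU\ell_\cU=I\big((S_\cU)_\cU;X\,|\,W,Z_K\big)\le H(X).
\]
Fix $q\in[1:N]$. Because $S_\cU$ is independent of all other keys, dropping keys from the conditioning can only decrease the mutual information that defines $\ell_\cU$. Keep in $S_{<\cU}$ only the keys held by Receiver $q$, and apply the chain rule again:
\[
L\sum_{\cU\ni q}\ell_\cU\ge I(Z_q;X,W|Z_K)\ge I(Z_q;W|X,Z_K)\ge RL-o(L).
\]
Any limit point of $(\ell_\cU)$ as $L\to\infty$ is feasible, and its sum is at most the bandwidth. \hfill$\square$

\section{Conclusion}

For general discrete memoryless keys, Sun's formulas already cover every pair $(N,E)$ for which the capacity, or the minimum bandwidth at capacity, can be computed. The obstruction is close to the combinatorial model: it is enough that the assignment of keys to one receiver be random and worth hiding. Complete answers must therefore use structure in the keys, as Theorem \ref{thm:lp} does. Our proofs leave open whether a single four-receiver source can have an uncomputable capacity, and where the boundary lies for linear keys.

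\end{document}
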